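\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\begin{center}
{\LARGE The Price of Keeping It Real:
\vskip0.4cm
Sharp Precision Limits for Tails of\\[2mm]
High-Frequency Compound Distributions}
\vskip0.8cm
Claude. Autonomous unpublished manuscript
\vskip0.8cm
{\Large Abstract:}
\end{center}
\noindent
Halperin expressed the tail probability of a compound Poisson loss as an integral of real exponentials along a branch cut. We determine how accurate any superposition of real decaying exponentials can be when its terms carry relative errors of size $u$, and one set of weights must serve all loss levels beyond a fixed percentile. The severity is a fixed spliced distribution whose tail is lognormal or has density proportional to $x^{-\alpha}$, $\alpha>2$. As $u\to0$ with Poisson intensity $\lambda\gg\log(1/u)$, the smallest worst-case absolute error is $u^{\gamma+o(1)}$. Here $\gamma=1$ for $\alpha\le5/2$, $\gamma=(4-\alpha)/(\alpha-1)$ for $5/2\le\alpha\le3$, and $\gamma=1/2$ for $\alpha\ge3$ and for lognormal tails. An explicit formula attains this bound. The weights of the branch-cut integral itself are exponentially large in $\lambda$ whenever $\gamma<1$. We also find the exponent for loss thresholds that move out with the precision, and for complex exponentials confined to a sector.

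\section{Introduction}

Capital for operational and insurance risk is set by high percentiles of a compound Poisson loss. It is therefore useful to have a single formula for the tail probability $\bar F(s)$ over a whole range of loss levels $s$. Fourier inversion provides one, but its integrand oscillates (see e.g.\ \cite{LS}). Halperin \cite{H} moved the inversion contour onto the branch cut of the moment generating function (MGF).\footnote{Related representations for Pareto claims were obtained earlier by Ramsay \cite{R} and by Albrecher and Kortschak \cite{AK}.} For power-law and lognormal tails his result reads
\begin{equation}\label{cut}
\bar F(s)\simeq\frac1\pi\int_0^\infty\frac{dx}{x}\,
e^{-sx+\lambda\re\psi(x)}\sin\big[\lambda\,\im\psi(x)\big],
\end{equation}
where $\lambda$ is the expected number of losses and $\psi(y)$ is the analytic continuation of $\E e^{yX}-1$ for a single loss $X$. The level $s$ enters only through real decaying exponentials. It is argued in Ref.~\cite{H} that this removes the numerical noise of the usual methods.

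We ask how much accuracy real exponentials can deliver in finite precision. We allow any number of them, with arbitrary rates and signed weights tuned to the model. This covers every quadrature or truncation of Eq.(\ref{cut}), as well as the asymptotic expansion in Ref.~\cite{H}. Each term may be computed with a relative error of up to $u$, and the formula has to work for all $s$ beyond a fixed percentile.

Consider a fixed spliced severity with a lognormal tail or a tail density proportional to $x^{-\alpha}$, $\alpha>2$. We show that when $1\ll\log(1/u)\ll\lambda$, the smallest worst-case absolute error is $u^{\gamma+o(1)}$, where
\begin{equation}\label{gamma0}
\gamma=\begin{cases}
1,&2<\alpha\le5/2,\\[1mm]
\dfrac{4-\alpha}{\alpha-1},&5/2\le\alpha\le3,\\[3mm]
1/2,&\alpha\ge3,\text{ or a lognormal tail.}
\end{cases}
\end{equation}
Thus $\gamma$ is the fraction of the working digits that the best real formula retains. It has a transition at $\alpha=5/2$, a point at which no integer moment of the severity becomes finite. The numerical example of Ref.~\cite{H} has $\alpha=2.2$ and lies on the favorable side. On the other side, the integrand of Eq.(\ref{cut}) is exponentially large in $\lambda$. The integral can be replaced by a much better real formula, but no real formula improves on (\ref{gamma0}). With finite variance, half of the digits are lost, and recovering all of them requires exponents at $45^\circ$ from the real axis.

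Our upper and lower bounds come from the same contour integral, with the absolute value taken inside and outside the integral respectively. They agree on a contour through a saddle point. The tools behind them are classical. The upper bound uses the quenching factor of Carleman's formula \cite{A}. The lower bound uses the decay of the gamma function along vertical lines, which McWhirter and Pike \cite{MP} identified as the source of the ill-conditioning of real Laplace inversion (see also \cite{ES}).

We take the practice of counting surviving digits from Trefethen \cite{T}, whose bounds concern the worst case over a class of bounded analytic functions. Ran-Milo et al.\ \cite{RM} proved that real exponential sums need exponentially large weights, or exponentially many terms, to match oscillatory or random sequences. Jiang \cite{J} observed numerically that complex exponentials fit a Gaussian almost to machine precision. Our target is a given monotone function with a finite intensity $\lambda$, and we obtain matching exponents for it. We know of no earlier lower bound of this kind for compound distributions.

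\section{Spliced losses and real formulas}

We use the model of Ref.~\cite{H} with a unit time horizon. Fix $x_0>0$ and $0<\omega\le1$. With probability $1-\omega$, a loss $X$ is drawn from an arbitrary distribution on $[0,x_0]$, called the body. With probability $\omega$ it is a large loss, with density $f_2$ on $[x_0,\infty)$. This density is either the power law $(\alpha-1)x_0^{\alpha-1}x^{-\alpha}$ with $\alpha>2$, or a lognormal density with parameters $\mu,\sigma$ conditioned on $x\ge x_0$. We put $m=\E X$ and
\begin{equation}\label{beta}
\beta=\begin{cases}\min(\alpha-1,2)&\text{(power law)},\\ 2&\text{(lognormal)},\end{cases}
\qquad\qquad \varphi_\beta=\pi-\frac{3\pi}{2\beta}.
\end{equation}
The total loss $S$ is the sum of a Poisson($\lambda$) number of independent losses, and $\bar F(s)=\mathbb P(S>s)$. The severity stays fixed as $\lambda$ grows. The letters $c,C$ denote positive constants that do not depend on $\lambda$, $u$ or $s$.

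Fix $0<\delta\le\infty$ and $0\le\theta<\pi/2$. We approximate $\bar F$ on the window $J=[s_0,(1+\delta)s_0]$, which is a half-line if $\delta=\infty$. A {\it formula} is an expression
\begin{equation}\label{G}
G(s)=\int e^{-(s-s_0)y}\,dw(y),
\end{equation}
where $w$ is a finite complex measure on the sector $|\arg y|\le\theta$, origin included. Its {\it norm} is the total variation $\|w\|$. The main case is $\theta=0$, which we call a {\it real formula}. Finite sums of powers $(s-b)^{-q}$ with $b<s_0$ and $q>0$ are real formulas, since each power is the Laplace transform of a positive measure.

Suppose that each term of (\ref{G}) is computed with a relative error of at most $u\in(0,1)$. The worst possible error at the level $s$ is then
\begin{equation}\label{point}
|\bar F(s)-G(s)|+u\int\big|e^{-(s-s_0)y}\big|\,|dw(y)|.
\end{equation}
Up to a factor of at most two, the supremum of (\ref{point}) over $J$ equals
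\begin{equation}\label{err}
\err(w)=\sup_{s\in J}|\bar F(s)-G(s)|+u\|w\|.
\end{equation}
Our object of study is $\mathcal E=\inf_w\err(w)$. When $\theta=0$, nothing is lost by taking $w$ real. Throughout we write $L=\log(1/u)$.

\section{Tail probabilities at high loss frequency}

\subsection{The MGF near its branch point}

For $\re y\le0$ let $\psi(y)=\E e^{yX}-1$. The body contributes an entire function to $\psi$. In the integral over large losses, take $y$ on the positive imaginary axis and rotate the half-line $[x_0,\infty)$ to $x_0+e^{3\pi i/4}[0,\infty)$. The rotation is allowed because $f_2$ is analytic in the region swept out and is $O(|x|^{-\alpha})$ there. For a lognormal this bound holds with every $\alpha$. On the new ray, $\re(yx)\le x_0|y|$ whenever $-\pi/4<\arg y<3\pi/4$. Hence $\psi$ continues analytically to this sector. Its values on the positive real axis are the ones used in Eq.(\ref{cut}).

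As $r\to0$ we have, uniformly for $0\le\varphi\le\pi/2$,
\begin{equation}\label{local}
\psi(re^{i\varphi})=mre^{i\varphi}+h(r)\big[e^{i\beta(\varphi-\pi)}+o(1)\big],
\qquad
h(r)=\begin{cases}\kappa r^2\log(1/r),&\alpha=3,\\ \kappa r^\beta,&\text{otherwise},\end{cases}
\end{equation}
with a constant $\kappa>0$. Indeed, if $\E X^2<\infty$, the rotation preserves the moments up to order two. Since $|e^z-1-z|\le C|z|^2$ for $\re z\le1$, dominated convergence gives (\ref{local}) with $\kappa=\E X^2/2$. In the remaining cases we use the series for the incomplete gamma function. It shows that $\psi(y)$ is an entire function of the form $my+O(y^2)$, plus the term
\[
-\omega\Gamma(2-\alpha)(-x_0y)^{\alpha-1}\quad(2<\alpha<3),
\qquad\qquad
-\omega(x_0y)^2\log(-y)\quad(\alpha=3).
\]
Here and below $\arg(-y)=\arg y-\pi$. As $\Gamma(2-\alpha)<0$ for $2<\alpha<3$, we again obtain (\ref{local}).

Let $\rho_1$ be the small root of $\lambda h(\rho_1)=1$. By (\ref{local}), $\rho_1(S-\lambda m)$ converges in law to the stable variable $Z_\beta$ with $\E e^{i\xi Z_\beta}=\exp[(-i\xi)^\beta]$ for $\xi>0$. We call $s_0$ a {\it fixed percentile} if $\bar F(s_0)\to p\in(0,1)$ as $\lambda\to\infty$. In that case
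\begin{equation}\label{quantile}
s_0=\lambda m+O(1/\rho_1)=\lambda(m+o(1)).
\end{equation}

\subsection{Cancellation in the branch-cut integral}

We first examine Eq.(\ref{cut}) itself at a fixed percentile. If $\beta>3/2$, then $\cos\pi\beta>0$, and (\ref{local}) gives $\re\psi(x)>mx$ for small $x>0$. The function $\im\psi(x)$ is real-analytic for $x>0$, and it is not constant. If it were, it would vanish identically. By reflection $\psi$ would then be analytic at the origin, and $X$ would have an exponential moment.

We can therefore choose a compact interval $K\subset(0,\infty)$ on which $\re\psi(x)-mx\ge3c$ and $(\im\psi)'\ne0$. The integral of $|\sin(\lambda\im\psi)|$ over $K$ stays bounded away from zero as $\lambda\to\infty$. By (\ref{quantile}), the exponential factor in (\ref{cut}) exceeds $e^{2c\lambda}$ on $K$ for all $s\le(1+\epsilon)s_0$, provided $\epsilon$ is small and $\lambda$ is large.

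One might hope to cut the integral off before it becomes large. Suppose that $\E X^2<\infty$ and $u$ is fixed, and let $w$ be a truncation of (\ref{cut}) with $\err(w)\le1$. Then $\|w\|\le1/u$. Fix $R$. For $x\le R/\sqrt\lambda$, the exponential factor at $s=s_0$ is bounded and the sine is $o(\lambda x^2)$. This range thus carries $o(1)$ of the norm, and for every $\epsilon>0$
\[
|G(s_0+\epsilon\sqrt\lambda)|\le o(1)+e^{-\epsilon R}/u .
\]
Since $R$ is arbitrary, the left side tends to zero. By the central limit theorem, however, the limit of $\bar F(s_0+\epsilon\sqrt\lambda)$ is arbitrarily close to $p$ for small $\epsilon$. We have proved the following.

\begin{theorem}\label{T1}
Let $s_0$ be a fixed percentile and $\lambda\to\infty$.

(i) If $\beta>3/2$, there are $c,\epsilon>0$ and a compact interval $K$ over which the modulus of the integrand in (\ref{cut}) has integral at least $e^{c\lambda}$, for all large $\lambda$ and all $s\le(1+\epsilon)s_0$.

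(ii) If $\E X^2<\infty$ and $u$ is fixed, then truncations $w$ of (\ref{cut}) at arbitrary $\lambda$-dependent points satisfy $\liminf\err(w)\ge p$.
\end{theorem}

\subsection{Tail probability as a finite contour integral}

From now until the end of Sect.~4 we consider the limit
\begin{equation}\label{regime}
L\to\infty,\qquad \frac L\lambda\to0,\qquad
\frac{\rho\,(s_0-\lambda m)}{L}\to\zeta\in[0,\infty),
\end{equation}
where $\rho\to0$ is the small root of $\lambda h(\rho)=L$. We will see that a fixed percentile corresponds to $\zeta=0$. Define
\[
P(t)=\bar F(s_0+t/\rho),\qquad
\Phi_\lambda(v)=\frac{\lambda\psi(\rho v)-s_0\rho v}{L}.
\]
Passing from $s$ to $t$ changes neither the class of formulas nor their norms. By (\ref{local}), uniformly on bounded subsets of the closed first quadrant,
\begin{equation}\label{Phi}
\Phi_\lambda(v)\to\Phi(v)=(-v)^\beta-\zeta v,\qquad |\Phi_\lambda(v)|\le C|v|.
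\end{equation}
We claim that for every sufficiently large fixed $A$, uniformly in $t\ge0$,
\begin{equation}\label{GP}
P(t)=\frac12+\frac1\pi\int_0^A\im e^{L\Phi_\lambda(ir)-itr}\,\frac{dr}{r}+O(u^2).
\end{equation}

Let $B$ be the event that at least one large loss occurs. On $B$ the variable $S$ has a density, so the inversion formula of Gil-Pelaez \cite{GP} gives
\[
\mathbb P(S>s,\,B)=\frac{\mathbb P(B)}2+\frac1\pi\int_0^\infty
\im\E\big[e^{i\xi(S-s)};B\big]\,\frac{d\xi}{\xi}.
\]
Let $\phi_2$ be the characteristic function of $f_2$. Small and large losses form independent Poisson streams, and hence
\[
\big|\E[e^{i\xi S};B]\big|\le e^{-\omega\lambda}\big|e^{\omega\lambda\phi_2(\xi)}-1\big|
\le\omega\lambda|\phi_2(\xi)|\,e^{-\omega\lambda(1-|\phi_2(\xi)|)}.
\]
Fix a small $\xi_0>0$. Since $\phi_2(\xi)=O(1/\xi)$ and $\sup_{\xi\ge\xi_0}|\phi_2|<1$, the range $\xi>\xi_0$ contributes $O(e^{-c\lambda})$. In the remaining terms we can drop the restriction to $B$ at a cost of $O(e^{-\omega\lambda})$, because $\int_0^{\xi_0}\sin(\xi x)\,d\xi/\xi$ is bounded in $x$. Both errors are $O(u^2)$, as $L=o(\lambda)$.

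For $\rho\le\xi\le\xi_0$ we use (\ref{local}), the inequality $\cos(\pi\beta/2)<0$, and the fact that $h(\xi)/\xi$ increases. They give $\lambda\re\psi(i\xi)\le-c\lambda h(\xi)\le-cL\xi/\rho$. The range $A\rho\le\xi\le\xi_0$ therefore contributes $O(e^{-cAL})$. The substitution $\xi=\rho r$ now yields (\ref{GP}).

Next we deform the segment $[0,iA]$. Choose $r_0>0$ and a piecewise smooth contour $\mathcal C_1$ from $r_0e^{i\theta}$ to $iA$, lying in the wedge $\theta\le\arg v\le\pi/2$ and avoiding the origin. Neither depends on $\lambda$ or $u$. Let $\mathcal C_0$ run along the real axis from $0$ to $1/L$, along a circular arc to $e^{i\theta}/L$, and along the ray to $r_0e^{i\theta}$. We apply Cauchy's theorem with a vanishing quarter circle around the origin, which cancels the term $1/2$. This gives
\begin{equation}\label{split}
P(t)=P_0(t)+\frac1\pi\im I(t)+O(u^2),\qquad
I(t)=\int_{\mathcal C_1}e^{L\Phi_\lambda(v)-tv}\,\frac{dv}{v}.
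\end{equation}
The term $P_0$ is the corresponding contribution of $\mathcal C_0$, with the imaginary part taken under the integral sign.

The function $P_0$ is already a formula, with exponents on $\mathcal C_0$ and its mirror image. On the real segment $|\im e^{L\Phi_\lambda(v)}|\le CLv$ by (\ref{Phi}). The segment and the arc thus contribute $O(1)$ to the norm. Including the ray, we find that the norm of $P_0$ is at most
\begin{equation}\label{P0}
e^{L(H_0+o(1))},\qquad H_0=\max_{0\le r\le r_0}\re\Phi(re^{i\theta})\ge0.
\end{equation}

\subsection{Choice of the contour}

Put $k=1/(\pi/2-\theta)$ and $\tau=kL$. We will see in Sect.~4 that an exponent $v=re^{i\varphi}$ outside the allowed sector costs a factor $e^{\tau(\varphi-\theta)}$. The contour should therefore keep the following function as small as possible:
\begin{equation}\label{H}
H(v)=\re\Phi(v)+k(\varphi-\theta)=a(\varphi)r^\beta-\zeta r\cos\varphi+k(\varphi-\theta).
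\end{equation}
Here $a(\varphi)=\cos\beta(\pi-\varphi)=\sin\beta(\varphi_\beta-\varphi)$. For $\theta\le\varphi<\varphi_\beta$ we have $a(\varphi)>0$, and the infimum of $H$ over $r>0$ is
\begin{equation}\label{g}
g(\varphi)=\frac{\varphi-\theta}{\pi/2-\theta}
-(\beta-1)\left[\frac{(\zeta\cos\varphi/\beta)^\beta}{\cos\beta(\pi-\varphi)}\right]^{1/(\beta-1)}.
\end{equation}
We set
\begin{equation}\label{Lambda}
\Lambda=\max\Big\{0,\ \sup_{\theta\le\varphi<\varphi_\beta}g(\varphi)\Big\},
\end{equation}
with $\Lambda=0$ if $\theta\ge\varphi_\beta$. For all large $A$ we construct $r_0$ and $\mathcal C_1$ with two properties.

\begin{itemize}
\item[(C1)] $H_0\le\Lambda$, and $H\le\Lambda$ on $\mathcal C_1$.
\item[(C2)] If $\Lambda>0$, then $H_0<\Lambda$, and $H=\Lambda$ at exactly one point $v_*$ of $\mathcal C_1$. This is a critical point of $H$ with $\theta<\arg v_*<\pi/2$. Near $v_*$ the contour is a regular analytic arc, along which $H$ has a negative second derivative.
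\end{itemize}

{\it Case 1: $\theta\ge\varphi_\beta$.} In the wedge, $0\le\beta(\varphi-\varphi_\beta)\le(3-\beta)\pi/2<\pi$. Hence $a(\varphi)\le-c(\varphi-\theta)$. Take $r_0=A$ and let $\mathcal C_1$ be the arc $|v|=A$. Then $H_0=0$, and on the arc $H\le(\varphi-\theta)(k-cA^\beta)\le0$.

{\it Case 2: $\theta<\varphi_\beta$ and $\zeta=0$.} Now $\Lambda=k(\varphi_\beta-\theta)$. The variable $d=\beta(\varphi_\beta-\varphi)$ stays in $(-\pi,\pi/2]$, and $H=\Lambda+r^\beta\sin d-kd/\beta$. Let $\mathcal C_1$ follow the curve
\[
r^\beta=\frac k\beta\,\frac{d\,e^{-d}}{\sin d},\qquad\theta\le\varphi\le\frac\pi2,
\]
and then go up the imaginary axis to $iA$. On the curve, $H=\Lambda-(k/\beta)\,d\,(1-e^{-d})$. This has a single nondegenerate maximum at $d=0$, where both partial derivatives of $H$ vanish. Along the initial ray $H$ increases with $r$, and along the imaginary axis it decreases. Both properties follow.

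{\it Case 3: $\theta<\varphi_\beta$ and $\zeta>0$.} Here $\beta>3/2$ and $\varphi_\beta\le\pi/4$. The infimum (\ref{g}) is attained at
\[
r(\varphi)=\left[\frac{\zeta\cos\varphi}{\beta a(\varphi)}\right]^{1/(\beta-1)},
\]
which tends to infinity as $\varphi\to\varphi_\beta$. Take $r_0=r(\theta)$, so that $H_0=0$. Let $\mathcal C_1$ follow $r(\varphi)$ up to the first angle $\varphi_1$ at which $r=A$, and then the arc $|v|=A$. On the first part $H=g$.

On the part of the arc with $\varphi\le\varphi_\beta$ we have $a(\varphi)A^\beta\le a(\varphi_1)A^\beta\le\frac23\zeta A$. Hence $H\le1-(2^{-1/2}-\frac23)\zeta A$ there. On the rest of the arc, $H\le1+A[a(\varphi)-\zeta\cos\varphi]\le1-cA$. So $H<0$ on the whole arc for large $A$, which proves (C1).

To check (C2), write $g=k(\varphi-\theta)-Ce^{b(\varphi)}$ with $(\beta-1)b=\beta\log\cos\varphi-\log a(\varphi)$. Then
\[
(\beta-1)\,b''=\frac{\beta^2}{a(\varphi)^2}-\frac{\beta}{\cos^2\varphi}>0,
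\]
because $0<a(\varphi)=\cos(\beta\varphi+(2-\beta)\pi)\le\cos\varphi$. It follows that $g''<0$. Moreover $g(\theta)<0$, and $g\to-\infty$ at $\varphi_\beta$. A positive maximum is therefore attained at a single interior angle, which is smaller than $\varphi_1$ for large $A$. At this point $\partial_rH=0$ and $\partial_\varphi H=g'=0$.

\section{The best attainable accuracy}

\subsection{Construction of a formula}

We have to replace the exponentials $e^{-tv}$ in $I(t)$ by admissible ones. Let $\nu_v$ be the harmonic measure of the wedge $\theta<\arg y<\pi/2$ seen from $v$. It is a probability measure on the two boundary rays, and it is a point mass if $v$ lies on one of them. For $t\ge0$ the function $e^{-ty}y^{i\tau}$ is bounded and analytic in the wedge. Hence
\begin{equation}\label{quench}
e^{-tv}=\int e^{-ty}\,(y/v)^{i\tau}\,\nu_v(dy).
\end{equation}
The factor $(y/v)^{i\tau}$ has modulus $e^{\tau(\varphi-\theta)}$ on the ray $\arg y=\theta$. On the imaginary axis its modulus is $u\,e^{\tau(\varphi-\theta)}$.

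We insert (\ref{quench}) into $I(t)$ and discard the imaginary axis. What remains is a formula of norm at most $N$, which differs from $I(t)$ by at most $uN$ for all $t\ge0$. Here, by (\ref{Phi}) and (C1),
\[
N=\int_{\mathcal C_1}\big|e^{L\Phi_\lambda(v)}\big|\,e^{\tau(\varphi-\theta)}\,\frac{|dv|}{|v|}
\le e^{L(\Lambda+o(1))}.
\]
Taking the imaginary part only adds the conjugate exponents. Together with (\ref{split}) and (\ref{P0}), this gives
\begin{equation}\label{upper}
\mathcal E\le u^{1-\Lambda+o(1)}.
\end{equation}
For $\theta=0$ the wedge is a quadrant, and its Poisson kernel makes the real formula explicit:
\begin{equation}\label{explicit}
G=P_0(t)+\frac{2}{\pi^2}\int_0^\infty dx\,x\,e^{-tx}\,
\im\!\int_{\mathcal C_1}e^{L\Phi_\lambda(v)}\Big(\frac xv\Big)^{i\tau}
\frac{\im(v^2)}{|x^2-v^2|^2}\,\frac{dv}{v}.
\end{equation}

\subsection{A lower bound for all formulas}

Assume that $\Lambda>0$. We construct a linear functional that is small on every admissible exponential but large on $P$.

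In the variable $t$ the window is $[0,t_1]$ with $t_1=\delta\rho s_0$. We have $t_1/L\to\infty$, since $\rho s_0/L=m\rho/h(\rho)+O(1)$. Put $\eta=\max(1/L,\,2L/t_1)$, so that $\eta\to0$ and $\eta=e^{o(L)}$. Define
\[
\langle q\rangle=\eta\int_0^\infty t^{i\tau}e^{-\eta t}q(t)\,dt.
\]
The modulus of the kernel integrates to one, and at most $u^2$ of this mass lies beyond $t_1$. For $\re y\ge0$,
\begin{equation}\label{mellin}
\langle e^{-ty}\rangle=\eta\,\Gamma(1+i\tau)\,(\eta+y)^{-1-i\tau}.
\end{equation}
Recall that $|\Gamma(1+i\tau)|^2=\pi\tau/\sinh\pi\tau$. For $|\arg y|\le\theta$ we obtain
\begin{equation}\label{D}
|\langle e^{-ty}\rangle|\le D\equiv|\Gamma(1+i\tau)|\,e^{\tau\theta}\sim\sqrt{2\pi\tau}\;u .
\end{equation}
Now take any formula $G$. Its norm is at most $\err(w)/u$. The difference $|P-G|$ is at most $\err(w)$ inside the window and at most $1+\|w\|$ outside it. Therefore
\begin{equation}\label{dual}
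|\langle P\rangle|\le\err(w)+u^2(1+\|w\|)+D\|w\|\le C\sqrt L\;\err(w)+u^2 .
\end{equation}

It remains to evaluate $\langle P\rangle$ from (\ref{split}), where $\im I=(I-\bar I)/2i$. By (\ref{mellin}),
\[
|\langle I\rangle|=\eta D\left|\int_{\mathcal C_1}e^{L\Theta_\lambda(v)}dv\right|,\qquad
\Theta_\lambda=\Phi_\lambda-ik\log(\eta+v)-k\theta-\frac{\log v+\log(\eta+v)}{L}.
\]
The phases $\Theta_\lambda$ converge uniformly on $\mathcal C_1$, and in a disc around $v_*$, to $\Theta=\Phi-ik\log v-k\theta$. The real part of $\Theta$ is $H$. Property (C2) and the Cauchy--Riemann equations give $\Theta'(v_*)=0$. The saddle point estimate in Appendix A then yields
\[
|\langle I\rangle|=u\,e^{L(\Lambda+o(1))}.
\]

The other terms of (\ref{split}) have strictly smaller exponents. In $\langle\bar I\rangle$ the argument of $\eta+v$ changes sign, so $H$ is replaced by $H-2k\varphi$. The maximum of this function on $\mathcal C_1$ is less than $\Lambda$ by (C2). Next, (\ref{P0}) and (\ref{D}) give $|\langle P_0\rangle|\le ue^{L(H_0+o(1))}$, and $H_0<\Lambda$. The remainder contributes $O(u^2)$.

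Thus $|\langle P\rangle|=u^{1-\Lambda+o(1)}$, and (\ref{dual}) shows that $\mathcal E\ge u^{1-\Lambda+o(1)}$. This matches (\ref{upper}). Adding $u$ to $\mathcal E$ lets us include the case $\Lambda=0$ in the same statement.

\begin{theorem}\label{T2}
Fix a severity as in Sect.~2, an angle $0\le\theta<\pi/2$ and $0<\delta\le\infty$. In the limit (\ref{regime}),
\[
\mathcal E+u=u^{1-\Lambda+o(1)},
\]
where $\Lambda$ is given by Eqs.(\ref{g}) and (\ref{Lambda}).
\end{theorem}

\subsection{Accuracy at a fixed percentile}

Let $s_0$ be a fixed percentile. The function $h(r)/r^{(1+\beta)/2}$ increases near zero, so
\[
L=h(\rho)/h(\rho_1)\ge(\rho/\rho_1)^{(1+\beta)/2}.
\]
Hence $\rho/\rho_1=o(L)$, and (\ref{quantile}) gives $\zeta=0$. It follows that $\Lambda=k\max(0,\varphi_\beta-\theta)$. In addition, every formula satisfies
\[
\err(w)\ge|\bar F(s_0)-G(s_0)|+u|G(s_0)|\ge u\bar F(s_0).
\]
The added term $u$ in Theorem \ref{T2} can thus be dropped, and we arrive at the main result of this paper.

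\begin{theorem}\label{T3}
Fix a severity as in Sect.~2, an angle $0\le\theta<\pi/2$ and $0<\delta\le\infty$. Let $s_0$ be a fixed percentile. If $u\to0$ and $\lambda/\log(1/u)\to\infty$, then
\begin{equation}\label{main}
\mathcal E=u^{\gamma+o(1)},\qquad
\gamma=\min\left\{1,\ \frac{3/\beta-1}{1-2\theta/\pi}\right\}.
\end{equation}
For real formulas $\gamma$ is given by Eq.(\ref{gamma0}). In general, $\gamma=1$ if and only if $\theta\ge\pi-3\pi/(2\beta)$.
\end{theorem}

The exponent does not depend on the body, the percentile or $\delta$. In particular, the lower bound still applies if accuracy is required only up to one percent above the Value at Risk, while the upper bound holds on the whole half-line.

Some restriction on $L/\lambda$ is necessary. For an untruncated lognormal severity, $\psi$ is bounded in the cut plane and Eq.(\ref{cut}) is exact \cite{H}. Its norm is at most $e^{C\lambda}$, so the exponent returns to one when $L/\lambda\to\infty$.

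\section{Other rules and other compound distributions}

So far one set of weights had to serve all levels in $J$. The lower bound also applies to a rule designed for a single level $s=(1+\delta)s_0$, $\delta<\infty$, if the rule has to tolerate a change of the body. Let $M_S(x)=e^{\lambda\psi(x)}$, and consider a finite sum
\[
\sum_jw_j\,\im M_S(x_j).
\]
Its nodes $x_j>0$ and real weights $w_j$ may depend on $s$, $\lambda$, $u$ and the severity. Suppose that the same nodes and weights are used for every loss $S'=S+\epsilon Y$, where $0<\epsilon\le x_0$ and $Y$ is an independent Poisson variable with $\epsilon\,\E Y\le s-s_0$. These are spliced models with the same large losses as $S$.

Let $\epsilon\to0$ with $\epsilon\,\E Y=s-s'$ held fixed. Then $M_{S'}(x_j)\to e^{(s-s')x_j}M_S(x_j)$, and $\mathbb P(S'>s)\to\bar F(s')$ at continuity points $s'\in J$. In the limit the rule is a real formula in the variable $s'$. By right continuity, any bound on its error (\ref{point}) extends to all of $J$. The worst-case error of the rule over these models is therefore at least $\mathcal E/2$, with $\mathcal E$ taken at $\theta=0$.

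If the limits are taken one after the other, Eq.(\ref{main}) extends beyond spliced models. Take $\delta=\infty$, and consider any sequence of losses that converges in law to $Z_\beta$ after centering and scaling, with $1<\beta\le2$. The quantity $\mathcal E$ is unchanged by centering and scaling. It is also 1-Lipschitz in the function $\bar F(s_0+\cdot)$ for the supremum norm. The distribution function of $Z_\beta$ is continuous and strictly increasing. Hence, at a fixed percentile and fixed $u$, $\mathcal E$ converges to its value for $Z_\beta$. Applying Theorem \ref{T3} with $\lambda$ growing fast enough shows that this value is $u^{\gamma+o(1)}$ as $u\to0$.

One example is the total loss of finitely many independent business units, each as in Sect.~2, whose intensities grow in proportion. The relevant $\beta$ is the smallest one among the units.

Another example is an untruncated lognormal severity with $\sigma\to\infty$ and $\log\lambda\sim\beta^2\sigma^2/2$, where $1<\beta<2$. Its stable limit is familiar from sums of random exponentials \cite{BBM}, and is easy to check here. Let $z\sim\beta\sigma$ be the upper $1/\lambda$ quantile of the standard normal law. The L\'evy density of $Se^{-\mu-\sigma z}$ is
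\[
(\beta+o(1))\,x^{-1-z/\sigma}e^{-\log^2x/(2\sigma^2)} .
\]
By dominated convergence, the centered sum tends to a multiple of $Z_\beta$. For wide lognormals, real formulas therefore begin to lose digits at $\log\lambda\sim9\sigma^2/8$.

\section{Application to operational risk}

The cancellation in Theorem \ref{T1} appears at modest frequencies. Take a pure power law with $\alpha=4$ and $x_0=1$, so that $m=3/2$ and
\[
\re\psi(x)=e^x\Big(1+\frac x2+\frac{x^2}2\Big)-\frac{x^3}{2}\,\mathrm{Ei}(x)-1 .
\]
This gives $\re\psi(2)\approx8.739$. At twice the mean loss, $s=3\lambda$, the exponential factor in (\ref{cut}) at $x=2$ is about $e^{2.739\lambda}$. For the frequency $\lambda=20$ used in Ref.~\cite{H}, it exceeds $10^{23}$.

In applications one often asks for a fixed relative accuracy. Consider a power law with $\alpha>3$ and a fixed percentile $s_0$, and require the error (\ref{point}) to be at most $\bar F(s)/2$ on $[s_0,2s_0]$. By Theorem \ref{T1}, the full integral (\ref{cut}) needs at least $c\lambda$ digits. For the best real formula, the number of digits needed has exact order $\log\lambda$.

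To see that this many digits suffice, note that one large loss already gives $\bar F(2s_0)\ge c\lambda^{2-\alpha}$. Theorem \ref{T3} with $u=\lambda^{3-2\alpha}$ then provides a relative error of at most $\lambda^{-1/2+o(1)}$.

For the converse, consider the function $V(s)=\int e^{-(s-s_0)x}|dw(x)|$. It is log-convex, and our requirement forces $\bar F/2\le V\le\bar F/(2u)$. If $s_2\le2s_0$ and $s_1$ is the midpoint of $[s_0,s_2]$, it follows that
\[
u^2\le\bar F(s_2)/\bar F(s_1)^2 .
\]
The loss $S$ is a sum of $\lceil\lambda\rceil$ i.i.d.\ variables with bounded standardized moments of some order $2+2b\in(2,3]$. By the Berry--Esseen theorem \cite{P}, its standardized distribution function is uniformly within $O(\lambda^{-b})$ of the normal one. Place $s_2$ at $\sqrt{b\log\lambda}$ standard deviations above the mean. Then $\bar F(s_2)=\lambda^{-b/2+o(1)}$ and $\bar F(s_1)=\lambda^{-b/8+o(1)}$, so that $u\le\lambda^{-b/8+o(1)}$.

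Finally, Theorem \ref{T2} measures how much a higher percentile helps. Let the variance be finite, let $\theta=0$, and let $s_0$ lie $z$ standard deviations above the mean. Then $\zeta=\lim z\sqrt{2/L}$ and
\[
g(\varphi)=\frac{2\varphi}{\pi}-\frac{\zeta^2}{8}\Big(1+\frac1{\cos2\varphi}\Big).
\]
The loss of absolute accuracy disappears at $z\approx0.67\sqrt L$. Inserting the normal 99.9\% point $z=3.09$ and $u=10^{-16}$ gives $\Lambda\approx0.14$. This figure is only indicative, because our estimates are asymptotic. It suggests that the limit $\gamma=1/2$ is approached slowly, and that a well chosen real formula remains useful in double precision.

\section{Summary}

We have found the best exponent of accuracy for real exponential formulas for compound Poisson tails. The result covers spliced severities with lognormal or finite-mean power-law tails, at frequencies large compared with the number of working digits. It concerns worst-case rounding and uniform absolute error. At a fixed percentile, asymptotically all digits can be kept up to $\alpha=5/2$. Beyond this point the branch-cut integral has exponentially large weights, and the fraction of digits that any real formula can keep falls, reaching one half at $\alpha=3$. Formula (\ref{explicit}) attains this fraction. Within the class of decaying exponential formulas, a larger fraction requires complex exponents, and Eq.(\ref{main}) gives the gain for every angle.

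\section*{Appendix A: Saddle point estimate with a varying phase}

We show that $|\int_{\mathcal C_1}e^{L\Theta_\lambda}dv|=e^{L(\Lambda+o(1))}$. No rate of convergence of $\Theta_\lambda$ to $\Theta$ is needed.

Parametrize $\mathcal C_1$ near the saddle point by a regular analytic function $v(x)$ with $v(0)=v_*$. Put $q(x)=\Theta(v(x))-\Theta(v_*)$. By (C2), $\re q''<0$ on some small interval $|x|\le x_1$. In particular $\Theta''(v_*)\ne0$. By Hurwitz's theorem, $\Theta_\lambda'$ has a zero $v_\lambda\to v_*$.

Translate the arc $|x|\le x_1$ by $v_\lambda-v_*$, and reconnect its ends by two short segments. This does not change the integral. By (C2) and uniform convergence, $\re\Theta_\lambda\le\Lambda-c$ on the new contour outside the translated arc. On the translated arc, put
\[
q_\lambda(x)=\Theta_\lambda\big(v(x)+v_\lambda-v_*\big)-\Theta_\lambda(v_\lambda).
\]
Then $q_\lambda(0)=q_\lambda'(0)=0$, and $q_\lambda''\to q''$ uniformly by Cauchy's estimates. Hence $\re q_\lambda(x)\le-cx^2$. After rescaling $x$ by $\sqrt L$, dominated convergence gives
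\[
\sqrt L\int_{-x_1}^{x_1}e^{Lq_\lambda(x)}v'(x)\,dx\ \longrightarrow\
v'(0)\int_{-\infty}^\infty e^{q''(0)x^2/2}\,dx\ne0 .
\]
Since $\re\Theta_\lambda(v_\lambda)\to\Lambda$, the estimate follows.

\begin{thebibliography}{99}
\bibitem{A} L.~Aizenberg, {\it Carleman's Formulas in Complex Analysis}, Kluwer (1993).
\bibitem{AK} H.~Albrecher and D.~Kortschak, ``On ruin probability and aggregate claim representations for Pareto claim size distributions'', Insurance: Mathematics and Economics {\bf 45} (2009), 362--373.
\bibitem{BBM} G.~Ben Arous, L.V.~Bogachev, and S.A.~Molchanov, ``Limit theorems for sums of random exponentials'', Probability Theory and Related Fields {\bf 132} (2005), 579--612.
\bibitem{ES} C.L.~Epstein and J.~Schotland, ``The bad truth about Laplace's transform'', SIAM Review {\bf 50} (2008), 504--520.
\bibitem{GP} J.~Gil-Pelaez, ``Note on the inversion theorem'', Biometrika {\bf 38} (1951), 481--482.
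\bibitem{H} I.~Halperin, ``Keep It Real: Tail Probabilities of Compound Heavy-Tailed Distributions'' (2017), arXiv:1710.01227.
\bibitem{J} S.~Jiang, ``A fast Gauss transform in one dimension using sum-of-exponentials approximations'' (2019), arXiv:1909.09825.
\bibitem{LS} X.~Luo and P.V.~Shevchenko, ``Computing tails of compound distributions using direct numerical integration'', Journal of Computational Finance {\bf 13} (2009), arXiv:0904.0830.
\bibitem{MP} J.G.~McWhirter and E.R.~Pike, ``On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind'', Journal of Physics A {\bf 11} (1978), 1729--1745.
\bibitem{P} V.V.~Petrov, {\it Sums of Independent Random Variables}, Springer (1975), Chapter V.
\bibitem{R} C.M.~Ramsay, ``A solution to the ruin problem for Pareto distributions'', Insurance: Mathematics and Economics {\bf 33} (2003), 109--116.
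\bibitem{RM} Y.~Ran-Milo, E.~Lumbroso, E.~Cohen-Karlik, R.~Giryes, A.~Globerson, and N.~Cohen, ``Provable Benefits of Complex Parameterizations for Structured State Space Models'', NeurIPS (2024), arXiv:2410.14067.
\bibitem{T} L.N.~Trefethen, ``Quantifying the ill-conditioning of analytic continuation'', BIT Numerical Mathematics {\bf 60} (2020), 901--915, arXiv:1908.11097.
\end{thebibliography}
\end{document}
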